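\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}

\title{A Short Hardness Proof for Matching Games\\ with Additive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching game with additive externalities, every match contributes a fixed
amount to the utility of every agent. Br\^{a}nzei, Michalak, Rahwan, Larson, and
Jennings showed that it is NP-hard to decide whether a many-to-many game of this
kind has a setwise stable matching when deviators are neutral. We give a short
proof, directly from 3SAT, in which one side of the market is a single indifferent
agent and all values lie in $\{-2,-1,0,1\}$. The same game handles optimistic and
pessimistic deviators, and copying the indifferent agent handles one-to-one
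matchings. We also give a short proof that checking a given matching for neutral
or pessimistic setwise stability is coNP-complete.
\end{abstract}

\section{Introduction}

Two-sided matching describes markets in which agents choose partners, such as
firms and workers. Often an agent also cares about matches that it takes no part
in: a firm may lose business when a rival makes a good hire. Br\^{a}nzei
\emph{et al.}~\cite{BMRLJ12} proposed a succinct model in which these
externalities add up. They studied its stable matchings under three attitudes,
according to whether a deviating group expects no response, the best response, or
the worst response from everybody else.

Their main hardness result \cite[Theorem~1]{BMRLJ12} is that deciding whether a
many-to-many game has a setwise stable matching is NP-hard under the first, neutral,
attitude. Their other hardness results on existence are derived from its proof, a
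reduction from \textit{Knapsack}. That reduction has a pair of agents for each
item, two agents who enforce the two knapsack constraints, a partner for these two,
and penalties against unintended matches. One direction determines the best
deviation of each enforcing agent. The other first reduces an arbitrary stable
matching to a normal form.

Our contribution is a simpler proof of this result (Theorem~\ref{thm:main}). We
keep one idea of~\cite{BMRLJ12}: an agent can enforce a constraint if she may pay a
fixed price to join a coalition of indifferent agents. We place the variables and
clauses of a formula on one side of the market and a single agent on the other.
Every matching then encodes a truth assignment, so there are no unintended matches,
no penalties against them, and no normal form. Both directions follow from one
observation: a clause pays $2$ to deviate, and recovers more than $2$ only if all
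three of her literals were false. The proof uses nothing beyond the NP-hardness of
3SAT. Since its values are bounded, it also gives strong NP-hardness, which the
reduction from \textit{Knapsack} does not.

The rest of the paper, which is not needed for Theorem~\ref{thm:main}, recovers the
other lower bounds of~\cite{BMRLJ12}. Those on existence come from variants of the
same game, and those on membership from a known reduction for hedonic
games~\cite{SD07}, adapted to a market of the same shape.

\section{The Model}

We recall the model of~\cite{BMRLJ12}. The agents form two disjoint sets $M$ and
$W$, with union $N$. A \emph{match} is a pair in $M\times W$, and a \emph{matching}
is a set of matches. In the \emph{many-to-many} setting every such set is allowed,
and in the \emph{one-to-one} setting no agent may be in two matches. Both endpoints
must agree to form a match, and either one may sever it.

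\begin{definition}[Matching Game with Additive Externalities]
A game $G=(M,W,\Pi)$ specifies a value $\Pi(m,w|z)$ for each match $(m,w)$ and
agent $z$. The utility of $z$ in a matching $\A$ is
$u(z,\A)=\sum_{(m,w)\in\A}\Pi(m,w|z)$.
\end{definition}

In computational problems the values are rational. We call $z$ \emph{indifferent}
if $\Pi(m,w|z)=0$ for all $(m,w)$.

\begin{definition}[Setwise Stable]\label{def:stable}
A coalition $B\subseteq N$ \emph{deviates} from $\A$ by forming new matches with
both endpoints in $B$ and severing matches of $\A$ with at least one endpoint in
$B$. Every member must \emph{act}, that is, form or sever a match of her own. The
coalition \emph{blocks} $\A$ if it has a deviation from which no member expects to
lose and some member expects to gain. A matching is \emph{(setwise) stable} if no
coalition blocks it, and the \emph{stable set} consists of all such matchings.
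\end{definition}

The rule that every member must act is part of the model of
\cite[Section~2]{BMRLJ12}. What a member $z$ expects depends on her attitude towards
the \emph{outsiders} $N\setminus B$, who may react by severing their own matches and
forming matches with one another.
\begin{itemize}
\item A \emph{neutral} agent expects no reaction.
\item An \emph{optimistic} agent expects the reaction that is best for her. Here
outsiders may also offer her matches.
\item A \emph{pessimistic} agent expects the reaction that is worst for her. Since
matches need consent, outsiders cannot force one on a deviator.
\end{itemize}
Doing nothing is a possible reaction. Hence a coalition that blocks under pessimism
blocks under neutrality, and one that blocks under neutrality blocks under optimism.

We reduce from two NP-complete problems~\cite{GJ79}. \textit{3SAT} asks whether a
conjunction of clauses, each a disjunction of three literals on distinct variables,
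is satisfiable. \textit{Clique} asks, given a graph on $n$ vertices and an integer
$1\le k\le n$, whether there are $k$ pairwise adjacent vertices.

\section{Many-to-Many Matchings}

In both games of this section $M=\{m\}$ and $m$ is indifferent. A matching thus
only records which agents of $W$ are matched.

\subsection{Neutral Stability}

The following example shows how a false clause blocks.

\begin{example}
Let $W=\{x_1,x_2,x_3,c\}$, where $c$ stands for $x_1\vee x_2\vee\neg x_3$. Agent $c$
values the matches of $x_1,x_2,x_3,c$ at $1,1,-1,-2$, and the others are
indifferent. If only $x_3$ is matched, $c$ has utility $-1$. If $x_3$ severs her
match while $x_1$, $x_2$, and $c$ match with $m$, the utility of $c$ rises to $0$.
\end{example}

\begin{theorem}\label{thm:main}
In the many-to-many setting, deciding whether the neutral stable set is nonempty is
NP-hard, even if $|M|=1$ and all values lie in $\{-2,-1,0,1\}$.
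\end{theorem}

\begin{proof}
Given a 3SAT formula $\varphi$, let $M=\{m\}$ and let $W$ consist of the variables
and clauses of $\varphi$. The only nonzero values are, for each clause $c$,
\[
\Pi(m,c|c)=-2,\qquad
\Pi(m,x|c)=\begin{cases}
\phantom{-}1 & \text{if $x$ is a literal of $c$},\\
-1 & \text{if $\neg x$ is a literal of $c$}.
\end{cases}
\]
Read a matching $\A$ as the assignment in which exactly the matched variables are
true. Up to an additive constant, which does not depend on $\A$, the utility of a
clause $c$ is
\begin{equation}\label{eq:utility}
(\text{number of true literals of $c$})\;-\;2\cdot\mathbf{1}[\text{$c$ is matched}].
\end{equation}

(a) \emph{A matching that falsifies a clause $c$ is blocked.} Let $c$ and her three
variables all switch status: the matched ones sever their matches, and the unmatched
ones, if any, form matches with $m$. By~\eqref{eq:utility}, $c$ gains at least
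$3-2>0$. The other deviators are indifferent.

(b) \emph{A matching that satisfies $\varphi$ and leaves all clauses unmatched is
stable.} Only a clause can gain. A deviating clause must act, so she forms a match
and loses $2$. At most two of her literals were false, so by~\eqref{eq:utility} she
recovers at most $2$.

Hence a stable matching exists if and only if $\varphi$ is satisfiable.
\end{proof}

For membership we adapt the reduction of Sung and Dimitrov~\cite{SD07}.

\begin{theorem}\label{thm:member}
In the many-to-many setting, deciding whether a given matching is in the neutral
stable set is coNP-complete. Hardness holds even if $|M|=1$ and the matching is
empty.
\end{theorem}

\begin{proof}
A blocking coalition and its deviation certify instability, so the problem is in
coNP. Given a \textit{Clique} instance, let $W$ be the vertex set and $M=\{m\}$,
with $m$ indifferent. For $v,w\in W$ put
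\[
\Pi(m,w|v)=\begin{cases}
2-k & \text{if $w=v$},\\
1 & \text{if $w$ is adjacent to $v$},\\
-n & \text{otherwise}.
\end{cases}
\]
The empty matching gives everyone $0$. In a deviation from it, a coalition
$T\cup\{m\}$ matches every vertex of a nonempty set $T\subseteq W$. If $T$ is not a
clique, some member receives at most $(2-k)+(n-2)-n<0$. If $T$ is a clique, each of
its members receives $|T|-k+1$. So the empty matching is blocked if and only if there
is a clique of size at least $k$.
\end{proof}

\subsection{Optimistic Stability}

No change to the game of Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:opt}
Theorem~\ref{thm:main} also holds for the optimistic stable set.
\end{theorem}

\begin{proof}
Claim (a) carries over, because a neutral block is an optimistic block. In (b), the
new match of the deviating clause has both endpoints in the coalition, so it
survives every reaction. She therefore still loses $2$ and recovers at most $2$.
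\end{proof}

\subsection{Pessimistic Stability}

Both games also work under pessimism.

\begin{theorem}\label{thm:pess}
Theorems~\ref{thm:main} and~\ref{thm:member} also hold for the pessimistic stable
set.
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:main}, claim (b) carries over, because a pessimistic block is a
neutral block. After the deviation in (a), each of $c$ and her three variables is
unmatched or matched within the coalition. Outsiders cannot change their status, and
so cannot change~\eqref{eq:utility}.

In the reduction of Theorem~\ref{thm:member}, all outsiders are unmatched members of
$W$, so they cannot react. The general problem remains in coNP because the worst
reaction for a deviator is easy to compute: outsiders sever every match of theirs
that she values positively, and form every match among themselves that she values
negatively.
\end{proof}

\section{One-to-One Matchings}

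To \emph{split $m$ into $q$ copies} in either game above, replace $m$ by indifferent
agents $m_1,\dots,m_q$ and put $\Pi(m_i,w|z)=\Pi(m,w|z)$ for all $w,z\in W$. In a
one-to-one matching, utilities are then the same functions as before of the set of
matched agents in $W$.

\subsection{Neutral, Optimistic, and Pessimistic Stability}

\begin{theorem}\label{thm:one}
In the one-to-one setting, under each of the three attitudes, deciding whether the
stable set is nonempty is NP-hard, even if all values lie in $\{-2,-1,0,1\}$.
\end{theorem}

\begin{proof}
In the game of Theorem~\ref{thm:main}, split $m$ into $q=|W|$ copies. Every matching
leaves equally many agents unmatched on the two sides. So in (a), the agents who need
a partner can take distinct unmatched copies, which join the coalition. The arguments
for (a) and (b) in Theorems~\ref{thm:main}, \ref{thm:opt}, and~\ref{thm:pess} are
otherwise unchanged.
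\end{proof}

\begin{theorem}\label{thm:onemember}
In the one-to-one setting, under neutrality and under pessimism, deciding whether a
given matching is in the stable set is coNP-complete.
\end{theorem}

\begin{proof}
A neutral block is checked directly. Since every deviator acts and has at most one
match before and after the deviation, none remains matched to an outsider. The worst
reaction for a deviator is therefore a minimum-weight bipartite matching, of any
size, among the outsiders, which can be found in polynomial time~\cite{Kuhn55}. So
both problems are in coNP.

In the game of Theorem~\ref{thm:member}, split $m$ into exactly $k$ copies. If the
empty matching is blocked under either attitude, it is blocked under neutrality, and
the calculation in that proof gives a clique of size at least $k$. Conversely, a
clique of size $k$ blocks by matching with all $k$ copies. Each of its vertices
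receives $1$, and the outsiders, being unmatched members of $W$, cannot react.
\end{proof}

\subsection{Optimistic Stability with Non-Negative Values}

Under optimism, \cite[Theorem~13 and Corollary~1]{BMRLJ12} state hardness also for
$\Pi\ge0$ and for \emph{pairwise} stability, where only coalitions of one or two
agents may block. The reduction invoked there has negative values. We obtain both
lower bounds by shifting ours.

\begin{theorem}\label{thm:nonneg}
In the one-to-one setting under optimism, deciding whether a setwise stable matching
exists and deciding whether a pairwise stable matching exists are both NP-hard, even
if all values lie in $\{0,1,2,3\}$.
\end{theorem}

\begin{proof}
Take the game of Theorem~\ref{thm:one} for a formula with at least one clause, so
that $q\ge4$. Add $q$ indifferent dummies to $W$, whose matches have value $0$ to
everyone. Then raise every clause's value for every match by $2$. This adds the term
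$2|\A|$ to~\eqref{eq:utility}, where $|\A|\le q$.

If $\varphi$ is satisfiable, match the true variables of a satisfying assignment, and
give each remaining copy of $m$ a dummy. The new term is at its maximum, so the
argument for (b) shows that this matching is setwise, and hence pairwise, stable.

Otherwise every matching falsifies some clause $c$. If $c$ is matched, let her
deviate alone by severing her match. If not, let her match with $m_1$, who severs his
old match, if any. At least $q-1\ge3$ copies are outsiders. In one possible reaction,
the outsiders sever all their matches, and the outside copies match with all
variables occurring positively in $c$ and then with dummies. The outcome has $q$
matches and makes all three literals of $c$ true. So $c$ expects to gain at least
$3-2>0$, and a coalition of at most two agents blocks.
\end{proof}

Table~\ref{tab:summary} collects the results on setwise stability.

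\begin{table}[ht]
\centering
\caption{Bounds proved here, for many-to-many and for one-to-one matchings}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
\textit{Stable Set} & \textit{Neutral} & \textit{Optimistic} & \textit{Pessimistic}\\
\hline
\textit{Nonemptiness} & strongly NP-hard & strongly NP-hard & strongly NP-hard\\
\textit{Membership} & coNP-complete & (not treated) & coNP-complete\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

Sasaki and Toda~\cite{ST96} introduced externalities into the marriage problem, and
Echenique and Oviedo~\cite{EO06} study setwise stability in many-to-many markets
without them. The additive model is due to Br\^{a}nzei
\emph{et al.}~\cite{BMRLJ12}, as are the statements of our theorems, apart from the
restrictions to bounded values, to $|M|=1$, and to the empty matching. A conference
version appeared as~\cite{BMRLJ13}; our comparisons and theorem numbers refer
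to~\cite{BMRLJ12}, whose proof is the simplest earlier one that we know. Our clauses
play the role of the two agents who enforce the knapsack constraints there.

Representing clauses by agents is standard in hardness proofs for hedonic games; see
Peters and Elkind~\cite{PE15}. The values $1$ and $-n$ in Theorem~\ref{thm:member}
are the enemy-oriented preferences of Dimitrov \emph{et al.}~\cite{DBHS06}, for which
Sung and Dimitrov~\cite{SD07} proved core membership hard by a reduction from
\textit{Clique} (see also \cite[Theorem~4.5]{Woe12}). We replace the auxiliary
cliques of that reduction by an agent's value for her own match.

\section{Discussion}

Deciding whether a setwise stable many-to-many matching exists is already hard for
one indifferent firm and workers who each care about at most four matches. Like the
original proof, ours uses two features of Definition~\ref{def:stable}: every deviator
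must act, and indifferent agents are willing to deviate.

We have not revisited the algorithms of~\cite{BMRLJ12} or its upper bounds under
optimism. Under neutrality and pessimism, nonemptiness lies in $\Sigma_2^p$, because
membership lies in coNP. The corresponding problem for the strict core of additive
hedonic games is $\Sigma_2^p$-complete~\cite{Pet15}, and it is natural to ask whether
the same holds here.

\end{document}
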